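\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Lqs}{\Lambda_{\mathrm{qs}}}
\newcommand{\Lout}{\Lambda_{\mathrm{out}}}
\newcommand{\Lst}{\Lambda^{\star}}
\allowdisplaybreaks

\begin{document}

\title{The Stability Region of Shared FIFO Queues over ON/OFF Wireless Links under Head-of-Line-Aware Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study FIFO queues that are shared by several flows and compete for one wireless medium. Links are ON or OFF independently, the statistics are known, and the flow of each packet is drawn independently and revealed at the head of the line. Zhou, Seferoglu and Koyuncu found the stability region of the policies that see only which queues are ON. We determine the region of all policies in this model, through a linear system of exponential size. It exceeds the earlier region by a factor of at most $e/(e-1)$, and this constant is the best possible. Although the region is non-convex, we give an explicit convex outer bound and a small polyhedral inner bound that agree up to a factor $1-O(\sqrt{\delta}\log(1/\delta))$ wherever each queue carries rate at most $\delta$. This holds uniformly in the numbers of queues and flows and in the link probabilities. For any convex outer bound, a loss of order $\sqrt{\delta}$ occurs in some networks. For $N$ queues with equally many flows, we obtain a flow control and scheduling scheme whose geometric mean rate is within a factor $1-O(\log N/\sqrt N)$ of the global optimum.
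\end{abstract}

\section{Introduction}\label{sec:intro}

The classical theory of scheduling over time-varying wireless links keeps one queue per link \cite{TE}. A simple device may instead hold the packets of many flows in a single First-In, First-Out (FIFO) queue. The head-of-line (HOL) packet then blocks the whole queue whenever its own link is OFF.

Zhou, Seferoglu and Koyuncu \cite{ZSK} studied any number of such queues on a common medium. Their main result \cite[Theorem~2]{ZSK} is the stability region of {\em queue-state} policies. These policies see which queues can transmit, but not which flows are at the HOL positions. The next example shows why the missing information matters.

\begin{example}
Queue 1 carries two flows, whose links are ON with probabilities $0.4$ and $0.9$. Queue 2 carries one flow, whose link is ON with probability $0.3$. Suppose that both queues can transmit. If the HOL packet of queue 1 uses the weak link, its next chance may be several slots away, so it should go now. If it uses the strong link, it loses little by yielding. A queue-state policy must treat the two cases alike. We show in Section~\ref{sec:region} that this loses throughput. \hfill $\Box$
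\end{example}

The analysis in \cite{ZSK} rests on the HOL packets of different queues being independent in steady state. This can fail once the scheduler reacts to them. Moreover, the region in \cite{ZSK} is non-convex, and the convex inner bound used there for flow control fixes the ratios of the flow rates in each queue. It comes with no general approximation guarantee.

We address both issues in the model of \cite{ZSK}: independent ON/OFF links, and flows drawn independently and revealed at the HOL position. Our policies know the arrival rates and link probabilities. Our contributions are as follows.
\begin{itemize}
\item We determine the stability region $\Lst$ of all policies, including those that use HOL flows, backlogs and history (Theorem~\ref{th:exact}). The description has exponential size.
\item We show that $\Lst$ exceeds the region of \cite{ZSK} by a factor of at most $e/(e-1)$, and that this constant is tight (Theorems~\ref{th:outer} and \ref{th:tight}).
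\item Our main result gives convex inner and outer bounds on $\Lst$ that agree up to a factor $1-O(\sqrt\delta\log(1/\delta))$ when each queue carries rate at most $\delta$ (Theorem~\ref{th:inner}). The constant is absolute. No convex outer bound achieves a better exponent than $1/2$ (Theorem~\ref{th:tight}).
\item We design a scheduler that supports the inner bound (Theorem~\ref{th:policy}). With flow control, it is asymptotically optimal for logarithmic utility over the whole of $\Lst$, provided that each queue holds a vanishing fraction of the flows (Corollary~\ref{cor:pf}).
\end{itemize}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:region} treats the stability region. Section~\ref{sec:control} gives the control scheme, and Section~\ref{sec:perf} shows how tight the guarantees are. Sections~\ref{sec:related} and \ref{sec:concl} discuss earlier work and open questions. The longer proofs are in the appendices.

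\section{System Model}\label{sec:model}

{\em Wireless Network Setup:} Time is slotted. The queues are indexed by $\Nset=\{1,\ldots,N\}$. Queue $n$ is shared by a set $\Kset_n$ of $K_n$ flows, and $K=\sum_nK_n$. At most one packet is sent in each slot in the whole network.

{\em Flow Rates:} Flow $(n,k)$ has rate $\lambda_{n,k}$. We write $\lambda=(\lambda_{n,k})$, $\lambda_n=\sum_k\lambda_{n,k}$, and $\lambda(B)$ for the total rate of a set $B$ of flows. In slot $t$, $A_n(t)$ packets join queue $n$. The arrival vectors are i.i.d.\ over slots, with means $\lambda_n$ and finite second moments. Each packet of queue $n$ independently belongs to flow $k$ with probability $\alpha_{n,k}=\lambda_{n,k}/\lambda_n$, and we call $k$ its {\em label}. Independent Poisson flows are an example. Whenever $\lambda$ is fixed, we delete the flows and queues of rate zero.

{\em Channel Model:} Link $(n,k)$ is ON with probability $\bar p_{n,k}>0$ and OFF with probability $p_{n,k}=1-\bar p_{n,k}$, independently over links and slots. Links, arrivals and labels are mutually independent. We use the quantities
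\[
\rho_{n,k}=\frac{p_{n,k}}{\bar p_{n,k}},\qquad
\ell_n=\sum_k\frac{\lambda_{n,k}}{\bar p_{n,k}},\qquad
q_n=\frac{\lambda_n}{\ell_n}.
\]
Scaling $\lambda$ changes neither $\alpha_{n,k}$ nor $q_n$.

{\em Queue Structure and Evolution:} A queue is ON if the link of its HOL packet is ON, and only then can it transmit. Let $g_n(t)\in\{0,1\}$ indicate a transmission. The backlogs start at zero and follow
\[
Q_n(t+1)=Q_n(t)-g_n(t)+A_n(t).
\]
As in \cite{ZSK}, each new HOL label is a fresh draw for the scheduler: it is revealed when the packet reaches the HOL position.

{\em Policies and Stability:} A policy may use the present and past link states, HOL labels and backlogs. It may randomize and may depend on $\lambda$ and $(\bar p_{n,k})$. It {\em stabilizes} $\lambda$ if
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_nE[Q_n(t)]<\infty .
\]
The stability region $\Lst$ is the set of $\lambda$ such that, for every $\gamma\in(0,1)$, some policy stabilizes $\gamma\lambda$. One may fix any arrival law for each rate vector, since Theorem~\ref{th:exact} shows that the choice is immaterial.

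\section{Stability Region}\label{sec:region}

We first put the region of \cite{ZSK} in a convenient form. We then characterize $\Lst$ and enclose it between two convex sets.

\subsection{Queue-State Policies}

We use the following one-slot fact, which goes back to \cite{TE}. See \cite[Theorem~7.5]{SAV} for a max-flow/min-cut proof.

\begin{lemma}\label{lem:slot}
Let the queues be ON independently, with probabilities $x_n$, and let $r_n\ge0$. There is a randomized rule that selects at most one ON queue, and selects each $n$ with probability $r_n$, if and only if $\sum_{n\in\Aset}r_n\le1-\prod_{n\in\Aset}(1-x_n)$ for all $\Aset\subseteq\Nset$.
\end{lemma}

Let $\Lqs$ be the region of \cite[Theorem~2]{ZSK}, taken over all queue-state policies. Summed over $k$, its inequalities say that some rule serves each queue $n$ with probability at least $\lambda_n$ when the queues are ON independently with probabilities $q_n$. Hence $\lambda\in\Lqs$ if and only if
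\begin{equation}\label{eq:qs}
\sum_{n\in\Aset}\lambda_n\le1-\prod_{n\in\Aset}(1-q_n),\qquad\forall\Aset\subseteq\Nset .
\end{equation}

\subsection{General Policies}

Let $h\in\prod_n\Kset_n$ denote a vector of HOL labels, and let $h^{n,k}$ be $h$ with its $n$th entry replaced by $k$. The next theorem applies the state-action frequency method, in the manner of \cite{CLM}.

\begin{theorem}\label{th:exact}
In the model of Section~\ref{sec:model}, $\lambda\in\Lst$ if and only if there are a probability distribution $\mu(h)$ and numbers $y_n(h)\ge0$ such that
\begin{align}
\sum_{n\in\Aset}y_n(h)&\le\mu(h)\Bigl(1-\prod_{n\in\Aset}p_{n,h_n}\Bigr), &&\forall h,\Aset,\label{eq:cap}\\
\sum_ny_n(h)&=\sum_n\alpha_{n,h_n}\sum_ky_n(h^{n,k}), &&\forall h,\label{eq:bal}\\
\sum_hy_n(h)&\ge\lambda_n, &&\forall n.\label{eq:dem}
\end{align}
\end{theorem}
{\em Proof:} See Appendix A. \hfill $\blacksquare$

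Here $\mu(h)$ is the fraction of slots with HOL vector $h$, and $y_n(h)$ is the fraction in which, in addition, queue $n$ is served.

\begin{example}
The network of Example 1 is the one plotted for Example 3 of \cite{ZSK}. Take
\[
(\lambda_{1,1},\lambda_{1,2},\lambda_{2,1})=(0.2,\ 0.315,\ 0.24).
\]
Index the two HOL vectors by $h_1=1,2$. Then $\mu=(0.5,0.5)$, $y_1=(0.2,0.315)$ and $y_2=(0.09,0.15)$ satisfy (\ref{eq:cap})--(\ref{eq:dem}). This solution is the rule described in Example 1, and its total rate is $0.755$. However, $q_1=0.515/0.85$ and $q_2=0.3$, so (\ref{eq:qs}) allows a total rate of less than $0.725$. Thus $\lambda\in\Lst\setminus\Lqs$. \hfill $\Box$
\end{example}

The system in Theorem~\ref{th:exact} has $\prod_nK_n$ states. Its coefficients $\alpha_{n,k}$ depend on $\lambda$, and $\Lst$ can be non-convex (Theorem~\ref{th:tight}). We therefore look for simpler descriptions with a provable accuracy.

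\subsection{A Convex Outer Bound}

For $\nu\in[0,\infty)^N$ and $s>0$, let $B_{\nu,s}=\{(n,k):\nu_n\rho_{n,k}>s\}$. Define $\Lout$ as the set of $\lambda\ge0$ that satisfy
\begin{gather}
\sum_n\lambda_n\le1,\qquad \ell_n\le1\quad\forall n,\label{eq:out1}\\
\int_0^\infty\ln\frac1{1-\lambda(B_{\nu,s})}\,ds\le\sum_n\nu_n,\qquad\forall\nu\ge0.\label{eq:out2}
\end{gather}
The sets $B_{\nu,s}$ do not depend on $\lambda$, and $-\ln(1-x)$ is convex. Hence $\Lout$ is convex. Condition (\ref{eq:out2}) accounts for the time that HOL packets lose when several queues are ON together.

\begin{theorem}\label{th:outer}
For every network,
\[
(1-1/e)\,\Lout\subseteq\Lqs\subseteq\Lst\subseteq\Lout .
\]
The last inclusion remains true if policies may also read the labels of all waiting packets.
\end{theorem}
{\em Proof:} See Appendix B. \hfill $\blacksquare$

\subsection{A Convex Inner Bound}

Fix an integer $d\ge0$, and put
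\[
J=2^d,\qquad M=J+d+2 .
\]
We split each flow among $J$ priority {\em levels}. Let $\Lambda_d$ be the set of $\lambda$ for which there are $u_{n,k,j}\ge0$, $1\le j\le J$, with
\begin{align}
&\sum_ju_{n,k,j}=\lambda_{n,k}, &&\forall n,k,\label{eq:in1}\\
&\sum_{n,k}u_{n,k,j}\le\frac1M, &&\forall j,\label{eq:in2}\\
&\sum_{k,j}u_{n,k,j}\Bigl(\frac{M}{j\,\bar p_{n,k}}+(d+1)M\Bigr)\le1, &&\forall n.\label{eq:in3}
\end{align}
This is a polytope described by $KJ$ variables, and it is closed under decreasing coordinates.

The constraints have the following meaning. A packet of level $j$ is promised that the slot is still free, when its turn comes, with probability at least $j/M$. It could then leave the HOL position after $M/(j\bar p_{n,k})$ slots on average. To keep these promises for every configuration of HOL packets, the scheduler must sometimes hold packets back. We will show that an allowance of $(d+1)M$ slots per packet is enough, whatever the link probabilities are.

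Define
\[
\kappa_d(x)=\frac{1}{\bigl(1+(d+2)/J\bigr)\bigl(1+(d+2)Jx\bigr)} .
\]
For $0<\delta\le1$, let $d(\delta)=\lfloor\frac12\log_2(1/\delta)\rfloor$ and $\kappa(\delta)=\kappa_{d(\delta)}(\delta)$.

\begin{theorem}\label{th:inner}
For every network and every $d\ge0$:

(a) $\Lambda_d\subseteq\Lst$.

(b) If $\lambda\in\Lout$, then the vector with entries $\kappa_d(\lambda_n)\lambda_{n,k}$ lies in $\Lambda_d$.

In particular, if $\lambda\in\Lout$ and $\lambda_n\le\delta$ for all $n$, then $\kappa(\delta)\lambda\in\Lambda_{d(\delta)}\subseteq\Lst$, and
\begin{equation}\label{eq:kappa}
\kappa(\delta)\ge1-\tfrac54\sqrt\delta\,\log_2(16/\delta).
\end{equation}
\end{theorem}
{\em Proof:} Part (a) follows from Theorem~\ref{th:policy} below. The rest is proved in Appendix C. \hfill $\blacksquare$

A small $\delta$ does not mean a light load. Both $\sum_n\lambda_n$ and the loads $\ell_n$ may be close to one, as they are in Section~\ref{sec:perf}. Since $\Lout$ contains the convex hull of $\Lst$, the theorem shows that the loss due to non-convexity vanishes as $\delta\to0$. By the last part of Theorem~\ref{th:outer}, so does the benefit of looking behind the HOL packets. The guarantee is meant for large networks: $\kappa(2^{-10})\approx0.67$ and $\kappa(2^{-20})\approx0.98$.

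\section{Flow Control and Scheduling}\label{sec:control}

We now build a scheduler for a given solution $u$ of (\ref{eq:in1})--(\ref{eq:in3}). The {\em class} of the HOL packet of queue $n$ is the pair $c_n=(k_n,j_n)$ of its label and its level. A new HOL packet will have class $(k,j)$ with probability $\alpha_n(k,j)=u_{n,k,j}/\lambda_n$. Classes of probability zero are discarded.

Let $\Dset$ be the family of dyadic intervals of $\{1,\ldots,J\}$, that is, its subsets of the form $\{i2^s+1,\ldots,(i+1)2^s\}$ with integers $i,s\ge0$. Give each $I\in\Dset$ the budget
\[
R_I=(|I|+1)/M .
\]
For $b\in[0,\infty)^N$ and $z\in[0,\infty)^{\Dset}$, define
\begin{align}
D_n(c_n,z)&=b_n+\frac{M}{j_n\bar p_{n,k_n}}+\sum_{I\ni j_n}z_I,\nonumber\\
\Phi(c)&=\int e^{-R\cdot z}\prod_mD_m(c_m,z)\,dz,\label{eq:Phi}\\
\Phi_n(c)&=\int e^{-R\cdot z}\prod_{m\ne n}D_m(c_m,z)\,dz,\nonumber\\
Z(b)&=\sum_c\Phi(c)\prod_n\alpha_n(c_n).\nonumber
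\end{align}
All integrals in $z$ are over $[0,\infty)^{\Dset}$. Fix $b$ as a solution of
\begin{equation}\label{eq:b}
\max_{b\ge0}\ \ln Z(b)-\sum_n\lambda_nb_n .
\end{equation}
The maximum is attained, because $Z$ is a polynomial that is positive for $b\ge0$, and every $\lambda_n$ is positive.

\underline{Level-Based FIFO-Control ($LFC$):}
\begin{itemize}
\item {\em Flow Control:} Choose $\lambda$ and $u$ by maximizing a concave utility subject to (\ref{eq:in1})--(\ref{eq:in3}). Admit independent Poisson flows with rates $\gamma\lambda_{n,k}$, where $\gamma<1$ is as close to one as desired.
\item {\em Marking:} At time zero, and whenever queue $n$ is served, its oldest waiting packet takes the HOL position. If none is waiting, a dummy with label drawn from $(\alpha_{n,k})_k$ holds the position until it is served. A packet or dummy with label $k$ receives level $j$ with probability $u_{n,k,j}/\lambda_{n,k}$. Dummies exist only in the scheduler's memory, and serving one leaves the slot idle.
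\item {\em Scheduling:} Given the class vector $c$, put $r_n=\Phi_n(c)/\Phi(c)$. Order the queues by decreasing level, with ties broken by index, and write $m\prec n$ if $m$ comes before $n$. Queue $n$ tosses an independent coin with success probability
\begin{equation}\label{eq:coin}
\frac{r_n}{\bar p_{n,k_n}\bigl(1-\sum_{m\prec n}r_m\bigr)} .
\end{equation}
Serve the first ON queue whose coin succeeds, if there is one.
\end{itemize}

\begin{theorem}\label{th:policy}
Let $\lambda$ and $u$ satisfy (\ref{eq:in1})--(\ref{eq:in3}). Then (\ref{eq:coin}) always lies in $(0,1]$, and the marking and scheduling rules stabilize $\gamma\lambda$ for every $\gamma\in(0,1)$, under any arrival law of Section~\ref{sec:model}.
\end{theorem}
{\em Proof:} See Appendix D. \hfill $\blacksquare$

Given $u$ and $b$, a slot needs only polynomially many arithmetic operations in $N$ and $J$. To see this, put $G_{\{j\}}(x)=\prod_{n:j_n=j}(D_n(c_n,0)+x)$ and
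\[
F_I(x)=\int_0^\infty e^{-R_Is}G_I(x+s)\,ds,
\]
where $G_I=F_{I'}F_{I''}$ if $I$ has halves $I'$ and $I''$. These are polynomials of degree at most $N$, and $\Phi(c)=F_{\{1,\ldots,J\}}(0)$. The same recursion gives $\Phi_n(c)$. Problem (\ref{eq:b}) is solved once, offline, and we make no complexity claim for it.

For the logarithmic utility used in the experiments of \cite{ZSK}, no assumption on the rates is needed. Let $\Gamma(\lambda)=(\prod_{n,k}\lambda_{n,k})^{1/K}$ be the geometric mean of the flow rates.

\begin{corollary}\label{cor:pf}
Let $\delta=\max_nK_n/K$ and $d=d(\delta)$. Then
\[
\max_{\lambda\in\Lambda_d}\Gamma(\lambda)\ge\kappa(\delta)\sup_{\lambda\in\Lst}\Gamma(\lambda).
\]
If all $K_n$ are equal, the factor is $1-O(\log N/\sqrt N)$.
\end{corollary}
{\em Proof:} Let $\lambda\in\Lst\subseteq\Lout$. Then $\sum_n(K_n/K)\lambda_n\le\delta$. The function $\ln\kappa_d$ is convex and decreasing, so
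\[
\sum_n\frac{K_n}{K}\ln\kappa_d(\lambda_n)\ge\ln\kappa_d(\delta).
\]
The point of $\Lambda_d$ given by Theorem~\ref{th:inner}(b) therefore has geometric mean at least $\kappa(\delta)\Gamma(\lambda)$. \hfill $\blacksquare$

\section{Performance Evaluation}\label{sec:perf}

Our evaluation is analytical. One family of networks shows both the gain over \cite{ZSK} and the limits of convex approximation.

\subsection{Baselines}

The first baseline is the region $\Lqs$. The second is the convex inner bound $\tilde\Lambda\subseteq\Lqs$ of \cite{ZSK}, over which the schemes $dFC$ and $qFC$ of that paper optimize. Its points have the form $\lambda_{n,k}=a_n\bar p_{n,k}^{\,\beta}$ for a parameter $\beta\ge1$.

\subsection{Queues with One Strong and One Weak Link}

Let $m\ge8$ be an integer, and put $N=m^2$, $\eta=N^{-2}$ and $\zeta=1-1/N$. Every queue has two flows, with $\bar p_{n,1}=1$ and $\bar p_{n,2}=\eta$. Define
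\[
\hat\lambda_{n,1}=\frac{\zeta}{N},\qquad
\hat\lambda_{n,2}=\frac{\zeta(N-1)\eta}{N}.
\]
Then $\hat\lambda_n\le1/N$ for all $n$.

\begin{theorem}\label{th:tight}
In this network, $\hat\lambda$ lies in the convex hull of $\Lqs$. With $o(1)$ referring to $m\to\infty$:

(a) $(1-o(1))\hat\lambda\in\Lst$, whereas $\gamma\hat\lambda\in\Lqs$ requires $\gamma\le1-1/e+o(1)$.

(b) $\gamma\hat\lambda\in\Lst$ requires $\gamma\le1-1/(8\sqrt N)$.

(c) For $d=d(1/N)$ and every $\beta\ge1$,
\[
\max_{\Lambda_d}\Gamma\ge(1-o(1))\sqrt N\,\sup_{\tilde\Lambda}\Gamma .
\]
\end{theorem}
{\em Proof:} See Appendix E. \hfill $\blacksquare$

By (a), the constant in $(1-1/e)\Lst\subseteq\Lqs$ cannot be increased, even when all queue rates are small. By (b), $\Lst$ is not convex. Every convex set containing $\Lst$ contains $\hat\lambda$, so no choice of convex outer bound can bring the loss in (\ref{eq:kappa}) below $\sqrt\delta/8$ at $\delta=1/N$. By (c), the gain of $LFC$ over any scheme confined to $\tilde\Lambda$ is unbounded.

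\section{Related Work}\label{sec:related}

Throughput loss from HOL blocking was quantified for input-queued switches in \cite{KHM}. The work closest to ours is \cite{ZSK}. The model, the region $\Lqs$ and the product distribution $\mu^0$ in our appendices come from there. We know of no earlier characterization of this model beyond queue-state policies.

With one flow per queue, Theorem~\ref{th:exact} reduces to the region of \cite{TE}. The recent paper \cite{SAV} treats general channel gains in an environment that evolves independently of the scheduler. Here the ON probability of a queue changes when the queue is served. For another controlled environment, caused by switchover delays, \cite{CLM} derives the stability region from a saturated system. Theorem~\ref{th:exact} follows that approach.

Square-root optimality gaps are known for heterogeneous weakly coupled Markov decision processes \cite{ZHW}. That result takes budgets proportional to $N$ and rests on a mixing assumption. It does not cover Theorem~\ref{th:inner}, where one queue is served per slot and a HOL packet may stay arbitrarily long. The constant $e/(e-1)$ is familiar as the correlation gap \cite{ADSY}, and exponential constraints like those behind (\ref{eq:out2}) are used in online matching \cite{HS}.

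The scheduler combines several known ideas. Rates of the form $\Phi_n/\Phi$ are the balanced allocations of Bonald and Prouti\`ere \cite{BP03}. Function (\ref{eq:Phi}) is a store-and-forward balance function \cite{BP04}, written in the integral form of McKenna and Mitra \cite{MM}. Store-and-forward allocations were used for packet scheduling in \cite{SWZ}. The dyadic decomposition plays the same role as in private counting \cite{DNPR,CSS}. The coins (\ref{eq:coin}) are in the spirit of \cite{Alaei}, and tuning a product form by a problem like (\ref{eq:b}) is in the spirit of \cite{JW}. Inequality (\ref{eq:mean}) compares a closed network with an open one, a classical theme \cite{Whitt}. We prove it in the form we need and claim no novelty for it. What we add is the reduction of HOL scheduling to these tools, and the resulting bounds on $\Lst$.

\section{Conclusion}\label{sec:concl}

For shared FIFO queues with independent ON/OFF links, known statistics and labels revealed at the HOL position, we determined the stability region of all policies. Queue-state policies reach a fraction $1-1/e$ of it, and in the worst case no more. When each queue carries rate at most $\delta$, a small polytope captures the region up to a relative loss $O(\sqrt\delta\log(1/\delta))$. Our lower bound for convex outer bounds is of order $\sqrt\delta$, and we do not know whether the logarithm is needed. We also leave open how to approximate $\Lst$ efficiently, to any accuracy, when a few queues carry most of the traffic.

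\section*{Appendix A: Proof of Theorem~\ref{th:exact}}

{\em Necessity.} Let a policy stabilize $\gamma\lambda$. Then $\sum_nE[Q_n(T)]$ is bounded along some sequence $T\to\infty$. Draw the labels of each queue in advance. Let $H_n(t)$ be the label of the first packet of queue $n$ not sent before slot $t$, whether or not it has arrived. Put
\begin{align*}
\mu^T(h)&=\frac1T\sum_{t<T}P[H(t)=h],\\
y_n^T(h)&=\frac1T\sum_{t<T}P[H(t)=h,\ g_n(t)=1].
\end{align*}
The links in slot $t$ are independent of $H(t)$. A queue in $\Aset$ can be served only if one of the links $(n,H_n(t))$, $n\in\Aset$, is ON. Hence $(\mu^T,y^T)$ satisfies (\ref{eq:cap}).

When queue $n$ is served, its next label has not been seen by the policy. Given $H(t)$ and $g_n(t)=1$, that label therefore has law $(\alpha_{n,k})_k$. It follows that
\begin{align*}
&P[H(t+1)=h]-P[H(t)=h]\\
&\quad=\sum_n\alpha_{n,h_n}\sum_kP[H(t)=h^{n,k},\ g_n(t)=1]\\
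&\qquad-\sum_nP[H(t)=h,\ g_n(t)=1].
\end{align*}
Averaging over $t<T$ gives (\ref{eq:bal}) with an error of at most $1/T$. Finally,
\[
\sum_hy_n^T(h)=\gamma\lambda_n-E[Q_n(T)]/T .
\]
A limit point along our sequence satisfies (\ref{eq:cap}), (\ref{eq:bal}) and $\sum_hy_n(h)=\gamma\lambda_n$. The solutions of (\ref{eq:cap})--(\ref{eq:bal}) form a compact set that does not depend on $\gamma$. Letting $\gamma\uparrow1$ gives (\ref{eq:dem}).

{\em Sufficiency.} We prove a lemma that is also used in Appendix D. Suppose that each HOL packet has a class, made of its label and possibly a random mark whose law depends on the label. Let the classes of queue $n$ form a finite set and have probabilities $\alpha_n(c_n)>0$. Suppose that for each class vector $c$ we have a one-slot rule that serves queue $n$ with probability $r_n(c)>0$. The {\em saturated chain} is the Markov chain on class vectors in which the class of the served queue $n$ is redrawn from $\alpha_n(\cdot)$. It is irreducible. Let $\pi$ be its stationary distribution.

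\begin{lemma}\label{lem:sat}
If $\sum_c\pi(c)r_n(c)\ge\lambda_n$ for all $n$, then these rules, run with dummies as in Section~\ref{sec:control}, stabilize $\gamma\lambda$ for every $\gamma\in(0,1)$.
\end{lemma}
{\em Proof:} Let $\sigma_n(t)$ indicate that a packet or dummy of queue $n$ is served. Let $W_n(t)$ count the real packets behind the one holding the HOL position. Then $Q_n\le W_n+1$, and
\[
W_n(t+1)=\max[W_n(t)-\sigma_n(t),0]+A_n(t).
\]
The rules never use the labels of these waiting packets. So each new class, real or dummy, is a fresh draw. Given $(W(t),c(t))$, the future services are thus those of the saturated chain started at $c(t)$.

By the ergodic theorem for finite chains, there is $L$ such that, from every state, each queue $n$ is served at least $L\gamma\lambda_n+1$ times in $L$ slots in expectation. Let $S$ and $A$ be the numbers of services and arrivals of queue $n$ in slots $t,\ldots,t+L-1$. Then $W_n(t+L)\le\max[W_n(t)-S,0]+A$, so
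\[
W_n(t+L)^2\le W_n(t)^2+S^2+A^2+2W_n(t)(A-S).
\]
Hence, for a finite constant $C$,
\[
E[W_n(t+L)^2]-E[W_n(t)^2]\le C-2E[W_n(t)].
\]
Summing over $t=0,L,2L,\ldots$ bounds the averages of $E[W_n(t)]$ at these times by $C/2$. In between, the mean grows by at most $L\lambda_n$. \hfill $\blacksquare$

Now let $(\mu,y)$ solve (\ref{eq:cap})--(\ref{eq:dem}), and put
\[
\mu^0(h)=\prod_n\frac{q_n\alpha_{n,h_n}}{\bar p_{n,h_n}},\qquad
y^0_n(h)=\mu^0(h)\,\frac{\bar p_{n,h_n}}{N}.
\]
Then $\mu^0$ is a probability distribution. The pair $(\mu^0,y^0)$ satisfies (\ref{eq:cap}), since it comes from picking a queue uniformly and serving it if it is ON. It satisfies (\ref{eq:bal}) term by term, since $y_n^0(h)/\alpha_{n,h_n}$ does not depend on $h_n$.

For $0<\epsilon<1$, the mixture $(\mu',y')=(1-\epsilon)(\mu,y)+\epsilon(\mu^0,y^0)$ is strictly positive. By (\ref{eq:cap}) and Lemma~\ref{lem:slot}, there are rules with $r_n(h)=y'_n(h)/\mu'(h)$. By (\ref{eq:bal}), $\mu'$ is stationary for their saturated chain. The service rates are at least $(1-\epsilon)\lambda_n$, so Lemma~\ref{lem:sat} gives $(1-\epsilon)\lambda\in\Lst$. As $\epsilon$ is arbitrary, $\lambda\in\Lst$.

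\section*{Appendix B: Proof of Theorem~\ref{th:outer}}

{\em First inclusion.} Let $\lambda\in\Lout$ and $x=\sum_{n\in\Aset}\lambda_n$. By (\ref{eq:out1}), $q_n\ge\lambda_n$ and $x\le1$. Therefore
\[
1-\prod_{n\in\Aset}(1-q_n)\ge1-e^{-x}\ge(1-1/e)x .
\]
Scaling does not change $q_n$, so $(1-1/e)\lambda$ satisfies (\ref{eq:qs}).

{\em Second inclusion.} Let $\lambda\in\Lqs$, and take the rule that Lemma~\ref{lem:slot} gives for $x_n=q_n$ and $r_n=\lambda_n$. Let $\tau_n(h)$ be the probability that it serves queue $n$, given the labels $h$ and given that queue $n$ is ON. This does not depend on $h_n$. Hence $\mu^0$ and $y_n(h)=\mu^0(h)\bar p_{n,h_n}\tau_n(h)$ satisfy (\ref{eq:bal}) term by term. They satisfy (\ref{eq:cap}) by Lemma~\ref{lem:slot}. Under $\mu^0$ the queues are ON independently with probabilities $q_n$, which gives (\ref{eq:dem}).

{\em Third inclusion.} Let a policy stabilize $\gamma\lambda$. It may read the labels of all waiting packets, since we use only that $H(t)$ is independent of the links in slot $t$. Take a sequence $T\to\infty$ along which the mean backlogs are bounded and the limits
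\[
x_{n,k}=\lim\frac1T\sum_{t<T}P[H_n(t)=k]
\]
exist. Then $\sum_kx_{n,k}=1$, and flow $(n,k)$ is delivered at rate $\gamma\lambda_{n,k}$ along this sequence. Thus $\gamma\sum_n\lambda_n\le1$ and $\gamma\lambda_{n,k}\le\bar p_{n,k}x_{n,k}$. This gives (\ref{eq:out1}) for $\gamma\lambda$.

Let $B$ be a set of flows that all have $\rho_{n,k}>0$. For these flows,
\[
p_{n,k}=(1+1/\rho_{n,k})^{-1}\ge e^{-1/\rho_{n,k}} .
\]
Given $H(t)$, the probability that no flow of $B$ is served is at least
\[
\prod_{n:(n,H_n(t))\in B}p_{n,H_n(t)}
\ge\exp\Bigl(-\sum_{(n,k)\in B}\frac{1_{[H_n(t)=k]}}{\rho_{n,k}}\Bigr).
\]
Take expectations, average over $t$, and apply Jensen's inequality. In the limit,
\[
\ln\frac1{1-\gamma\lambda(B)}\le\sum_{(n,k)\in B}\frac{x_{n,k}}{\rho_{n,k}} .
\]
Put $B=B_{\nu,s}$ and integrate over $s>0$. Flow $(n,k)$ belongs to $B_{\nu,s}$ for $s$ in an interval of length $\nu_n\rho_{n,k}$. The right side therefore integrates to at most $\sum_{n,k}\nu_nx_{n,k}=\sum_n\nu_n$. Letting $\gamma\uparrow1$ and using monotone convergence gives $\lambda\in\Lout$.

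\section*{Appendix C: Proof of Theorem~\ref{th:inner}}

Let $\lambda\in\Lout$. Let $V$ be the polytope of arrays $v_{n,k,j}\ge0$ with $\sum_jv_{n,k,j}=\lambda_{n,k}$ and $\sum_{n,k}v_{n,k,j}\le1/J$. Put
\[
\chi_n(v)=\sum_{k,j}v_{n,k,j}\,\rho_{n,k}\,\frac Jj .
\]
We first show that some $v\in V$ has $\chi_n(v)\le1$ for all $n$.

Fix $\nu\ge0$ with $\sum_n\nu_n=1$. Place adjacent intervals $Y_{n,k}$ of lengths $\lambda_{n,k}$ in $(0,1]$, starting at the right end, in decreasing order of $\nu_n\rho_{n,k}$. They fit by (\ref{eq:out1}). Let $v_{n,k,j}$ be the length of $Y_{n,k}\cap((j-1)/J,j/J]$. Then $v\in V$.

We have $J/j\le1/\theta$ for $\theta\in((j-1)/J,j/J]$. Also, the flows of $B_{\nu,s}$ occupy exactly $(1-\lambda(B_{\nu,s}),1]$. By (\ref{eq:out2}),
\begin{align*}
\sum_n\nu_n\chi_n(v)
&\le\sum_{n,k}\int_{Y_{n,k}}\frac{\nu_n\rho_{n,k}}{\theta}\,d\theta\\
&=\int_0^\infty\int_{1-\lambda(B_{\nu,s})}^1\frac{d\theta}{\theta}\,ds\le1 .
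\end{align*}
The minimax theorem for bilinear functions on polytopes now gives
\[
\min_{v\in V}\max_n\chi_n(v)=\max_\nu\min_{v\in V}\sum_n\nu_n\chi_n(v)\le1 .
\]

Take a minimizer $v$, and put $u_{n,k,j}=\kappa_d(\lambda_n)v_{n,k,j}$. Then (\ref{eq:in1}) holds for the scaled rates. Since $\kappa_d\le J/M$, (\ref{eq:in2}) holds as well. Finally,
\[
\frac1{j\bar p_{n,k}}=\frac{\rho_{n,k}+1}{j}\le\frac{\rho_{n,k}}j+1 ,
\]
so the left side of (\ref{eq:in3}) is at most
\[
\kappa_d(\lambda_n)\,M\Bigl(\frac1J+(d+2)\lambda_n\Bigr)=1 .
\]
This proves (b).

If all $\lambda_n\le\delta$, then $\kappa_d(\delta)\lambda\in\Lambda_d$, because $\kappa_d$ is decreasing and $\Lambda_d$ is closed under decreasing coordinates. For $d=d(\delta)$ we have $J\sqrt\delta\in(1/2,1]$. Hence $1/J+J\delta\le\frac52\sqrt\delta$ and $d+2\le\frac12\log_2(16/\delta)$. Together with $\kappa_d(\delta)\ge1-(d+2)(1/J+J\delta)$, this proves (\ref{eq:kappa}).

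\section*{Appendix D: Proof of Theorem~\ref{th:policy}}

{\em Step 1: The coins are valid.} Fix $c$. All $r_n$ are positive. Since $D_n\ge M/(j_n\bar p_{n,k_n})$,
\begin{equation}\label{eq:peak}
r_n\le\bar p_{n,k_n}\,j_n/M .
\end{equation}
Differentiate the integrand of (\ref{eq:Phi}) in $z_I$, and integrate over all $z$. The result is $-R_I\Phi(c)+\sum_{n:j_n\in I}\Phi_n(c)$. It is at most zero, because the integrand is nonnegative at $z_I=0$ and vanishes as $z_I\to\infty$. Hence
\[
\sum_{n:j_n\in I}r_n\le R_I,\qquad\forall I\in\Dset .
\]
The set $\{j,\ldots,J\}$ is a disjoint union of at most $d+1$ dyadic intervals. Therefore
\begin{equation}\label{eq:suffix}
\sum_{n:j_n\ge j}r_n\le\frac{(J-j+1)+(d+1)}M=1-\frac jM .
\end{equation}
Every $m\prec n$ has $j_m\ge j_n$, so (\ref{eq:suffix}) gives $1-\sum_{m\prec n}r_m\ge j_n/M$. By (\ref{eq:peak}), the number (\ref{eq:coin}) lies in $(0,1]$.

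By induction along the order, queue $n$ is served with probability exactly $r_n$. Indeed, no earlier queue is served with probability $1-\sum_{m\prec n}r_m$, and this event is independent of the link and the coin of queue $n$.

{\em Step 2: The stationary distribution.} Put
\[
\pi(c)=\frac{\Phi(c)}{Z(b)}\prod_m\alpha_m(c_m).
\]
Let $c'$ differ from $c$ only in coordinate $n$. The saturated chain moves from $c$ to $c'$ with probability $r_n(c)\alpha_n(c'_n)$, and
\[
\pi(c)r_n(c)\alpha_n(c_n')=\frac{\Phi_n(c)}{Z(b)}\,\alpha_n(c_n')\prod_m\alpha_m(c_m).
\]
This is symmetric in $c$ and $c'$, since $\Phi_n$ does not depend on coordinate $n$. So detailed balance holds, and $\pi$ is stationary. By Lemma~\ref{lem:sat}, it remains to show that $X_n=\sum_c\pi(c)r_n(c)$ is at least $\lambda_n$.

{\em Step 3: A formula for $X_n$.} Let
\[
\xi_n=\sum_{k,j}\alpha_n(k,j)\frac{M}{j\bar p_{n,k}},\qquad
w_{n,I}=\sum_k\sum_{j\in I}\alpha_n(k,j).
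\]
Each level lies in $d+1$ dyadic intervals. This fact, (\ref{eq:in2}) and (\ref{eq:in3}) give
\begin{gather}
\sum_Iw_{n,I}=d+1,\qquad\sum_n\lambda_nw_{n,I}\le\frac{|I|}M,\label{eq:w}\\
\xi_n+(d+1)M\le1/\lambda_n .\label{eq:xi}
\end{gather}
The average of $D_n(c_n,z)$ over $c_n$, with weights $\alpha_n(c_n)$, is
\[
\bar D_n(z)=b_n+\xi_n+\sum_Iw_{n,I}z_I .
\]
Summing over $c$ under the integral sign shows that
\[
\varphi(z)=\frac{e^{-R\cdot z}}{Z(b)}\prod_n\bar D_n(z)
\]
is a probability density on $[0,\infty)^{\Dset}$, and that
\begin{equation}\label{eq:X}
X_n=E_\varphi\Bigl[\frac1{\bar D_n(z)}\Bigr]=\frac{\partial\ln Z(b)}{\partial b_n}.
\end{equation}
The first-order conditions for (\ref{eq:b}) are therefore
\begin{equation}\label{eq:kkt}
X_n\le\lambda_n,\quad\text{with equality if }b_n>0 .
\end{equation}

{\em Step 4: The means of the $z_I$.} The density $\varphi$ is log-concave, being an exponential times a product of positive affine functions on a convex set. By Pr\'ekopa's theorem \cite{Prekopa}, every marginal of a log-concave density is log-concave. Let $f$ be the marginal density of $z_I$. It is a polynomial times an exponential, so it is continuous on $[0,\infty)$. Log-concavity gives
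\[
f(0)f(s+t)\le f(s)f(t),\qquad s,t\ge0 .
\]
Integrating over $s$ and $t$ yields $f(0)E_\varphi[z_I]\le1$.

To find $f(0)$, integrate the identity
\[
\frac{\partial\varphi}{\partial z_I}=\Bigl(-R_I+\sum_n\frac{w_{n,I}}{\bar D_n(z)}\Bigr)\varphi
\]
over all $z$. The left side gives $-f(0)$. By (\ref{eq:X}), (\ref{eq:kkt}) and (\ref{eq:w}),
\[
f(0)=R_I-\sum_nw_{n,I}X_n\ge\frac{|I|+1}M-\frac{|I|}M=\frac1M .
\]
We conclude that
\begin{equation}\label{eq:mean}
E_\varphi[z_I]\le M,\qquad\forall I\in\Dset .
\end{equation}

{\em Step 5: The service rates.} If $b_n>0$, then $X_n=\lambda_n$ by (\ref{eq:kkt}). If $b_n=0$, apply Jensen's inequality to (\ref{eq:X}), and use (\ref{eq:w}), (\ref{eq:mean}) and (\ref{eq:xi}):
\[
X_n\ge\frac1{E_\varphi[\bar D_n(z)]}\ge\frac1{\xi_n+(d+1)M}\ge\lambda_n .
\]
Lemma~\ref{lem:sat} now proves the theorem.

\section*{Appendix E: Proof of Theorem~\ref{th:tight}}

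For $i\in\Nset$, let $\lambda^{(i)}$ give rate $\zeta$ to flow $(i,1)$, rate $\zeta\eta$ to each flow $(n,2)$ with $n\ne i$, and rate zero to all other flows. We check (\ref{eq:qs}) for this vector. If $i\in\Aset$, the right side is $1$, and the left side is at most $\zeta(1+N\eta)\le1$. If $i\notin\Aset$, the right side is
\[
1-(1-\eta)^{|\Aset|}\ge|\Aset|\eta(1-\eta)^N\ge|\Aset|\eta\zeta .
\]
So every $\lambda^{(i)}$ lies in $\Lqs$, and $\hat\lambda$ is their average.

{\em Part (a).} By convexity, $\hat\lambda\in\Lout$. Theorem~\ref{th:inner} gives $\kappa(1/N)\hat\lambda\in\Lambda_{d(1/N)}\subseteq\Lst$, and $\kappa(1/N)\to1$. For $\gamma\hat\lambda$, all $q_n$ equal $q=(1+(N-1)\eta)/N$. With $\Aset=\Nset$, (\ref{eq:qs}) reads
\[
\gamma\,\zeta Nq\le1-(1-q)^N .
\]
Since $\zeta\to1$ and $Nq\to1$, this forces $\gamma\le1-1/e+o(1)$.

{\em Part (b).} Let $(\mu,y)$ solve (\ref{eq:cap})--(\ref{eq:dem}) for $\gamma\hat\lambda$. All queues have the same label probabilities $\alpha_1,\alpha_2$, and $\alpha_2/\alpha_1=(N-1)\eta$. Let $\mathcal H_i$ be the set of $h$ with exactly $i$ entries equal to $1$. Put $\mu_i=\mu(\mathcal H_i)$ and
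\[
s_i=\sum_{h\in\mathcal H_i}\sum_{n:h_n=1}y_n(h),\quad
s'_i=\sum_{h\in\mathcal H_i}\sum_{n:h_n=2}y_n(h).
\]
Then $s_0=s'_N=0$, and (\ref{eq:cap}) gives $s_i\le\mu_i$ and $s_i'\le(N-i)\eta\mu_i$. Summing (\ref{eq:bal}) over $\mathcal H_0\cup\dots\cup\mathcal H_i$ gives $\alpha_2s_{i+1}=\alpha_1s'_i$ for $0\le i<N$. Hence
\[
s_{i+1}\le\frac{N-i}{N-1}\,\mu_i .
\]
Summing the same identities over $i$ and using (\ref{eq:dem}) gives
\[
\sum_is_i=\alpha_1\sum_i(s_i+s_i')\ge\gamma\zeta .
\]

Let $\omega_i=\min(i,m)/(2m)$. For $i\ge1$, combine the two upper bounds on $s_i$ with weights $\omega_i$ and $1-\omega_i$. This yields
\[
\gamma\zeta\le\sum_{i=0}^N\mu_i\Bigl[\omega_i+(1-\omega_{i+1})\frac{N-i}{N-1}\Bigr].
\]
For $i<m$, the bracket is at most $1-\frac1{2m}+\frac1{m^2-1}$. For $i\ge m$, it is at most
\[
\frac12+\frac{m^2-m}{2(m^2-1)}=1-\frac1{2(m+1)} .
\]
Since $m\ge8$, both bounds are at most $1-\frac1{4m}$, and
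\[
\gamma\le\frac{1-1/(4m)}{1-1/m^2}\le1-\frac1{8m}.
\]

{\em Part (c).} A point of $\tilde\Lambda$ has $\lambda_{n,1}=a_n$, $\lambda_{n,2}=\eta^\beta a_n\le\eta a_n$ and $\sum_na_n\le1$. By the inequality of arithmetic and geometric means, its value of $\Gamma$ is at most $\sqrt\eta/N$. The point $\kappa(1/N)\hat\lambda\in\Lambda_{d(1/N)}$ has
\[
\Gamma\bigl(\kappa(1/N)\hat\lambda\bigr)=\kappa(1/N)\,\zeta\,\frac{\sqrt{(N-1)\eta}}{N}.
\]
The ratio is at least $\kappa(1/N)\zeta\sqrt{N-1}=(1-o(1))\sqrt N$.

\end{document}
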